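\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{col}[theorem]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\def\R{\mathbb R}\def\E{\mathbb E}\def\pE{\tilde{\mathbb E}}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\be{\mathbf e}\def\bg{\mathbf g}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bx{\mathbf x}\def\bz{\mathbf z}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bG{\mathbf G}\def\bI{\mathbf I}
\def\bJ{\mathbf J}\def\bT{\mathbf T}\def\bW{\mathbf W}\def\bX{\mathbf X}
\def\bY{\mathbf Y}\def\bZ{\mathbf Z}\def\bzero{\mathbf 0}
\def\bbeta{\boldsymbol\beta}\def\bSigma{\boldsymbol\Sigma}
\def\bLam{\boldsymbol\Lambda}\def\bphi{\boldsymbol\phi}\def\bom{\boldsymbol\omega}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cE{\mathcal E}
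\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cO{\mathcal O}\def\cP{\mathcal P}
\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\Var{\operatorname{Var}}\def\Cov{\operatorname{Cov}}
\def\conv{\operatorname{conv}}\def\dist{\operatorname{dist}}\def\nuc{\mathrm{nuc}}

\begin{document}

\title{Robust Learning of Polyhedrally Constrained Regression Models at a Quadratic Cost in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with a structured coefficient vector, when an adversary replaces both the predictors and the responses of a fraction $q$ of the samples. Without outliers, convex programming needs about $w^2$ samples, where $w$ is the local Gaussian width of the constraint set. We give one polynomial-time algorithm that works for \emph{every} constraint set or regularizer described by a linear program of polynomial size. For a known predictor covariance and unit noise level, it reaches error $\tau$ from about $w^2/\tau^2+q^2w^4/\tau^4$ samples, up to logarithmic factors, for every small $\tau\gtrsim q\sqrt{\log(1/q)}$. A constant fraction of outliers therefore costs at most a squaring of the sample size. The result extends to second-order cone and nuclear norm descriptions. It rests on a structure theorem: the Gaussian width of a polyhedron with a small extended formulation is witnessed, up to a logarithm, by a dictionary of comparable size. The trade-off matches the known conditional lower bound for sparse regression. We also prove, unconditionally, that access to the description is essential. Algorithms that only evaluate, project onto, or optimize over the constraint set can need a number of samples proportional to the ambient dimension, even when $w$ is logarithmic in it.
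\end{abstract}

\section{Introduction}\label{s1}

Suppose a response $y\in\R$ and a predictor vector $\bx\in\R^d$ are related by
\[
y=\bx'\bbeta^*+\xi,
\]
where $\xi$ is noise and $\bbeta^*$ lies in a known convex set $\cB$. We receive $N$ samples, of which an adversary has replaced $qN$, and wish to estimate $\bbeta^*$. \citet{CP17} approach this task through \emph{Distributionally Robust Optimization (DRO)} over a Wasserstein ball. For an arbitrary transport norm with dual norm $\|\cdot\|_*$, they arrive at the regularized \emph{Least Absolute Deviation (LAD)} problem
\begin{equation}\label{dro}
\inf_{\bbeta\in\cB}\ \frac1N\sum_{i=1}^N|y_i-\bx_i'\bbeta|+\epsilon\|(-\bbeta,1)\|_*.
\end{equation}
They seek a procedure that is tractable, accepts a general regularizer, needs a sample size governed by a Gaussian width rather than by $d$, and resists outliers in both $\bx$ and $y$. Their guarantees, however, concern independent samples from one distribution. Under adversarial replacement, a single point $t(\bx_0,\bx_0'\bbeta_0)$ with $\bbeta_0\in\cB$ and $t$ large pulls the solution of (\ref{dro}) arbitrarily close to the hyperplane $\bx_0'\bbeta=\bx_0'\bbeta_0$. We ask whether any procedure has all four properties.

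Earlier work gives up at least one of them. With clean data, convex programs succeed from about $w^2$ samples, where $w$ is the Gaussian width of the feasible directions at $\bbeta^*$ \citep{CRPW12,ALMT14}. They also withstand corrupted responses \citep{Chinot20}. Median-of-means and depth estimators handle corrupted predictors in structured models \citep{LL20,Gao20}, but are not known to be computable in polynomial time. Efficient algorithms for unstructured regression use at least $d$ samples \citep{DKS19,PJL20}. Trimming methods are efficient and exploit structure, but their error from outliers grows with the complexity of the model \citep{CCM13,MG23}.

The best understood exception is sparsity. For $s$-sparse coefficients, about $s^2$ samples allow efficient estimation with a constant fraction of outliers \citep{BDLS17,LSLC20,SF22}, and there is strong evidence that $s^2$ are needed \citep{DKS17,BB20}. These algorithms rely on the relaxation of \citet{AEJL07}, which is tied to the coordinate basis. \citet{Ney25,Ney26} gives efficient estimators for certain type-2 bodies and for sets invariant under signs and permutations. For a general polyhedral constraint, we are not aware of an efficient robust algorithm whose sample size is polynomial in $w$ and $\log d$.

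Our contributions are the following.
\begin{enumerate}
\item We show that a polyhedron with an extended formulation of size $M$ and local Gaussian width $w$ is locally contained in $Cw\sqrt{\log M}$ times the convex hull of $O(M)$ unit vectors. We deduce that one round of lifting bounds quadratic forms on the polyhedron at the scale $w^2\log M$ (Theorem~\ref{dict}).

\item We give a reweighted LAD algorithm with the sample size stated in the abstract (Theorem~\ref{main}). In particular, if a linear program recovers $\bbeta^*$ from $n$ clean Gaussian measurements, our algorithm recovers it from $O(n^2\log^3M)$ measurements of which a constant fraction are arbitrary (Corollary~\ref{compile}). We also treat polyhedral penalties and nuclear norm descriptions (Corollary~\ref{penalty} and Theorem~\ref{nuclear}).

\item We prove that no such guarantee is possible when the norm or constraint is available only through an oracle. A constant fraction of outliers can then raise the sample size from $\log^2d$ to order $d$ (Theorem~\ref{oracle}).
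\end{enumerate}

Several of our tools are borrowed. The relaxation is that of \citet{LS91}. Its analysis starts from the factorization of slacks due to \citet{Yan91}. \citet{CLRS16} and \citet{Faw21} applied harmonic analysis to such factorizations to prove lower bounds on linear programs, the latter in terms of Gaussian width. We use it to analyze an algorithm. Replacing a nonlinear map by its first Hermite component is a standard device in Banach space theory \citep{Pis89}. Cleaning the predictors before minimizing a Lipschitz loss follows \citet{PJL20} and \citet{SF22}.

Section~\ref{s2} describes the algorithm and the structure theorem. Section~\ref{s3} gives the performance guarantees and Section~\ref{s4} the lower bounds. Section~\ref{s5} concludes. All proofs are in Appendix~\ref{app}.

\textbf{Notational conventions:} Vectors and matrices are boldfaced, sets are calligraphic, and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ and $\|\cdot\|_{\nuc}$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The Euclidean unit ball is $\mathbb B$. The vector $\bg$ is standard Gaussian, and $w(\cK)=\E\sup_{\bv\in\cK}\bg'\bv$ is the Gaussian width. The $\psi_2$-norm of a random vector is the largest sub-Gaussian norm of its projections on unit vectors. Positive constants $c,C$ may change from line to line.

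\section{Problem Statement and Justification of the Algorithm}\label{s2}

Let $(\bx_i,y_i)$, $i=1,\dots,N$, be independent samples from the model. The adversary sees them and $\bbeta^*$, and replaces at most $qN$ of them by arbitrary points. We observe the result $(\tilde\bx_i,\tilde y_i)$. The bound $q$ is known, and $qN$ is an integer.

\begin{defi}
A set $\cB\subset\R^d$ has a \emph{lift of size $M$} if
\[
\cB=\{\bbeta(\bz):\bz\in\cP\},\qquad \cP=\{\bz\in\R^p: s_j(\bz)\ge0,\ j=1,\dots,M\},
\]
where $\bbeta(\cdot)$ and the $s_j$ are affine and $M\ge\max\{d,p,3\}$. We put $s_0\equiv1$.
\end{defi}

After restricting to the affine hull of $\cP$, we may assume that all $s_j$ are positive at some point. Lifts of polynomial size exist for the balls $\{\|\mathbf D\bbeta\|_1\le l\}$ with any matrix $\mathbf D$ of polynomial size, including total variation on any graph. They also exist for monotonicity along any partial order, for convexity constraints, and for flow polytopes.

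Fix a resolution $\delta>0$, which is used only in the analysis, and define
\begin{equation}\label{local}
\cK=\{\bv\in\mathbb B:\bbeta^*+\delta\bv\in\cB\},\qquad \bar w=1+w(\cK).
\end{equation}
For every $\delta$, the set $\cK$ lies in the cone of feasible directions at $\bbeta^*$. If $\cB$ is the sublevel set of $\|(-\bbeta,1)\|_*$ through $\bbeta^*$, that cone embeds in the descent cone used by \citet{CP17}.

To disarm leverage points, we want weights on the samples that keep the weighted second moment small in all feasible directions. Checking this amounts to maximizing a quadratic form over a polyhedron, which is intractable, so we use a relaxation. For a center $\bb\in\cB$ and a radius $r>0$, let $\cL(\bb,r)$ be the set of linear functionals $\pE$ on polynomials in $\bz$ of degree at most two such that
\begin{equation}\label{ls}
\begin{gathered}
\pE[1]=1,\qquad \pE[\ell^2]\ge0\ \text{ for all affine }\ell,\qquad \pE[s_js_k]\ge0\quad(0\le j,k\le M),\\
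\bigl\|\pE[s_j(\bbeta-\bb)]\bigr\|\le r\,\pE[s_j]\quad(0\le j\le M),\qquad \pE\bigl[\|\bbeta-\bb\|^2\bigr]\le r^2.
\end{gathered}
\end{equation}
Here $\bbeta=\bbeta(\bz)$. Put
\[
\cC(\bb,r)=\cB\cap(\bb+r\mathbb B),\qquad
\cR(\bb,r)=\bigl\{r^{-2}\,\pE[(\bbeta-\bb)(\bbeta-\bb)']:\pE\in\cL(\bb,r)\bigr\}.
\]
The matrices in $\cR(\bb,r)$ are positive semidefinite with trace at most one. Evaluation at a point shows that they include $(\bbeta-\bb)(\bbeta-\bb)'/r^2$ for every $\bbeta\in\cC(\bb,r)$.

The algorithm is given $\bb_0\in\cB$, a bound $R\ge\|\bb_0-\bbeta^*\|$, and a number of rounds $T$. It starts from $\bb=\bb_0$ and $r=R$. Each round uses $\cC=\cC(\bb,r)$ and $\cR=\cR(\bb,r)$, and has three steps.
\begin{enumerate}
\item Among all $\bom\in[0,1]^N$ with $\sum_i(1-\omega_i)\le qN$, minimize, to within $1/N$,
\[
\sup_{\bLam\in\cR}\Bigl\langle\frac1N\sum_{i=1}^N\omega_i\tilde\bx_i\tilde\bx_i'-\bI,\ \bLam\Bigr\rangle.
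\]
\item Find $\bbeta^+\in\cC$ that minimizes $\frac1N\sum_i\omega_i|\tilde y_i-\tilde\bx_i'\bbeta|$ over $\cC$, to within $r/N$.
\item Replace $\bb$ by $\bbeta^+$ and $r$ by $r/2$.
\end{enumerate}
The output $\hat\bbeta$ is the last center. Steps 1 and 2 are convex problems with semidefinite descriptions of polynomial size. Adding a large box makes $\cP$ bounded, and the ellipsoid method then runs in time polynomial in $N$, $M$, $T$ and the bit length of the input. The algorithm needs neither $\bar w$ nor the noise level.

It is not clear in advance that (\ref{ls}) is a useful relaxation. The set $\cK$ may have exponentially many faces, and its points need not be sparse in any evident basis. The next theorem shows that a suitable dictionary always exists, and that (\ref{ls}) exploits it without having to find it.

\begin{theorem}\label{dict}
Let $\cB$ have a lift of size $M$, let $\bbeta^*\in\cB$, and let $\delta>0$. There is a set $\cD$ of at most $2M+1$ unit vectors such that, for an absolute constant $C$:
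\begin{enumerate}
\item[(i)] $\cK\subset C\bar w\sqrt{\log M}\,\conv(\cD\cup-\cD)$.
\item[(ii)] For all $\bb\in\cB$, all $r\ge\max\{\delta,\|\bb-\bbeta^*\|\}$, and all symmetric matrices $\bW$,
\[
\sup_{\bLam\in\cR(\bb,r)}|\langle\bW,\bLam\rangle|\le C\bar w^2\log M\ \max_{\be,\bar\be\in\cD}|\be'\bW\bar\be|.
\]
\end{enumerate}
\end{theorem}

The set on the right of (i) has Gaussian width $O(\bar w\log M)$. In terms of width, then, every linear program is matched up to a logarithm by an $\ell_1$ constraint in a dictionary of comparable size.

\section{Performance Guarantees}\label{s3}

We first bound the estimation error for polyhedral constraints and penalties (Section~\ref{poly}), and then turn to other descriptions (Section~\ref{other}). Two assumptions on the clean samples are used throughout.

\begin{ass}\label{design}
The vector $\bx$ is centered, with $\psi_2$-norm at most $\mu$ and covariance $\bSigma\succeq\lambda_{\min}\bI$, where $\lambda_{\min}>0$. We write $\nu=\|\bSigma-\bI\|$.
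\end{ass}

\begin{ass}\label{noise}
The noise $\xi$ is independent of $\bx$, and for some $\sigma\ge0$,
\[
\E\bigl[|\xi-t|-|\xi|\bigr]\ge\tfrac18\min\{t^2/\sigma,\,|t|\}\quad\text{for all }t\ne0.
\]
\end{ass}

The covariance need not be known. If it is known, a linear change of variables makes $\nu=0$. \citet{ABCS26} give evidence that some control on its conditioning is necessary even without structure. Assumption~\ref{noise} holds for centered Gaussian or Cauchy noise of scale $\sigma$, and for $\xi=0$ with $\sigma=0$. Unless stated otherwise, constants in this section depend only on $\mu$ and $\lambda_{\min}$.

For a failure probability $\zeta\in(0,1)$, put $L=\log(M/\zeta)$ and
\begin{equation}\label{tau}
\tau=\sqrt{\frac{\bar w^2+L}{N}}+q\sqrt{\log(e/q)}+\sqrt{q\nu}+\Bigl(\frac{q^2\bar w^4L^3}{N}\Bigr)^{1/4}.
\end{equation}
Let $\hat\bSigma=\frac1N\sum_i\bx_i\bx_i'$ be the second moment matrix of the clean predictors.

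\subsection{Estimation Error for Polyhedral Models}\label{poly}

The following lemma isolates what one round requires of the relaxation.

\begin{lem}\label{round}
Let $\cK\subset\mathbb B$ be any set containing $\bzero$ with $1+w(\cK)\le\bar w$, and let $\delta,C_0>0$. There are constants $c,C$, which also depend on $C_0$, such that if $\tau\le c$, the following holds with probability at least $1-\zeta/2$. For every contamination, every $r\ge\max\{\delta,C\sigma\tau\}$, and all $\bb,\cC,\cR$ satisfying
\begin{enumerate}
\item[(a)] $\{\bb,\bbeta^*\}\subset\cC\subset\bbeta^*+2r\cK$;
\item[(b)] $\cR$ consists of positive semidefinite matrices of trace at most one, and contains $(\bbeta-\bb)(\bbeta-\bb)'/r^2$ for all $\bbeta\in\cC$;
\item[(c)] $|\langle\hat\bSigma-\bSigma,\bLam\rangle|\le C_0\bar w^2\sqrt{L^3/N}$ for all $\bLam\in\cR$,
\end{enumerate}
Steps 1 and 2 produce a point with $\|\bbeta^+-\bbeta^*\|\le r/8$.
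\end{lem}

Theorem~\ref{dict} supplies (c) simultaneously for all centers and radii. The same samples can therefore be used in every round, and we obtain our main result.

\begin{theorem}\label{main}
Let $\cB$ have a lift of size $M$, let $\bbeta^*\in\cB$ and $\delta>0$, and let $\bar w$ be given by (\ref{local}). Under Assumptions~\ref{design} and~\ref{noise}, if $\tau\le c$, then with probability at least $1-\zeta$, for every contamination,
\begin{equation}\label{bound}
\|\hat\bbeta-\bbeta^*\|\le\max\bigl\{C(\delta+\sigma\tau),\ 2^{-T}R\bigr\}.
\end{equation}
\end{theorem}

The first term of (\ref{tau}) is the usual rate for clean data. The second is within a factor $\sqrt{\log(e/q)}$ of the error that outliers force even with infinitely many samples \citep{DKS19}. The third vanishes when $\bSigma$ is known, and the fourth is the cost of the relaxation. The condition $\tau\le c$ holds once $q$ is below a constant and $N\ge C(\bar w^2+L+q^2\bar w^4L^3)$.

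As an example, let $\cB$ be the cone of nondecreasing sequences and let $\bbeta^*$ have $k$ constant pieces. Then $\bar w^2\le Ck\log(ed/k)$ for every $\delta$, and the same holds for convex sequences with $k$ affine pieces \citep{Bel18}. The algorithm tolerates a constant fraction of outliers from about $k^2$ samples, without being told $k$. In fact no width has to be computed, as the next result shows.

\begin{col}\label{compile}
Let $\cB$ have a lift of size $M$, let $\bx\sim N(\bzero,\bI)$, and let $\xi=0$. Suppose that, with probability at least $1/2$, $\bbeta^*$ is the only point of $\cB$ that fits $n\ge1$ clean samples. There are absolute constants $q_0,C$ such that if $q\le q_0$ and
\[
N\ge C(n+L+q^2n^2L^3),
\]
then $\|\hat\bbeta-\bbeta^*\|\le2^{-T}R$ with probability at least $1-\zeta$.
\end{col}

Next suppose that, as in (\ref{dro}), the structure is expressed by a convex penalty $f$ whose value at $\bbeta^*$ is unknown. Examples are $f(\bbeta)=\|(-\bbeta,1)\|_*$ for the $\ell_1$ and $\ell_\infty$ transport norms.

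\begin{col}\label{penalty}
Let $f:\R^d\to\R$ be convex, with an epigraph that has a lift of size $M$. Suppose we are given $\lambda>0$ and $k\ge1$ such that $\E\dist(\bg,\lambda\,\partial f(\bbeta^*))\le k$. Define $\tau$ by (\ref{tau}) with $\bar w=4k$. Under Assumptions~\ref{design} and~\ref{noise}, if $\tau\le c$, a polynomial-time variant of the algorithm has error at most $\max\{C\sigma\tau,\,2^{2-T}R\}$ with probability at least $1-\zeta$.
\end{col}

The expected distance in this statement is the standard upper bound on the width of the descent cone of $f$ \citep{CRPW12,ALMT14}.

\subsection{Second-Order Cone and Nuclear Norm Descriptions}\label{other}

Suppose that $\cB\subset\cB_1\subset\cB+(\delta/\sqrt d)\mathbb B$ with $\cB$ convex. The set (\ref{local}) for $\cB_1$ lies in $2\cK+\mathbb B/\sqrt d$, so passing to $\cB_1$ at most doubles $\bar w$. \citet{BN01} approximate the $n$-dimensional second-order cone to relative accuracy $\varepsilon$ by a lift of size $O(n\log(1/\varepsilon))$. Theorem~\ref{main} therefore applies to sets with a bounded, strictly feasible second-order cone description. This covers the Euclidean and weighted Euclidean transport norms of \citet{CP17}, as well as overlapping group norms.

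Nuclear norm balls have no comparable polyhedral approximation \citep{Faw21}, but a direct argument is available. Consider sets of the form
\begin{equation}\label{nucset}
\cB=\{\Phi(\bZ):\bZ\in\cE,\ \|\bZ\|_{\nuc}\le1\},
\end{equation}
where $\cE$ is any subspace of $\R^{M\times M}$, $\Phi:\cE\to\R^d$ is any linear map, and $M\ge\max\{d,3\}$. These include the unit balls of Hankel nuclear norms, and of sums and infimal convolutions of nuclear and $\ell_1$ norms.

\begin{theorem}\label{nuclear}
Let $\cB$ be given by (\ref{nucset}), and put $\cK=(2\cB/\delta)\cap\mathbb B$ and $\bar w=1+w(\cK)$. With the relaxation (\ref{nucrel}) in place of $\cR(\bb,r)$, the algorithm runs in polynomial time and satisfies the conclusion of Theorem~\ref{main} for every $\bbeta^*\in\cB$.
\end{theorem}

Here the width is taken at the center of $\cB$. Unlike Theorem~\ref{main}, this guarantee does not adapt to the position of $\bbeta^*$.

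\section{Lower Bounds}\label{s4}

Two questions remain.
\begin{enumerate}
\item Can the term $q^2\bar w^4/\tau^4$ in the sample size be reduced?
\item Is a description of $\cB$ necessary, or does the ability to solve (\ref{dro}) suffice?
\end{enumerate}

Question 1 is answered by known results. For an $s$-sparse vector on the boundary of an $\ell_1$ ball, $\bar w^2\le Cs\log(ed)$. \citet{BB20} show, under a bipartite variant of the planted clique conjecture and in a polynomial range of parameters, that efficient robust sparse regression to error $\tau$ needs $q^2s^2/\tau^4$ samples, up to subpolynomial factors. Under that conjecture the trade-off in Theorem~\ref{main} cannot be improved for all sets at once. Particular sets, such as subspaces, can of course be easier.

For Question 2, an \emph{oracle} for a symmetric convex body takes a point and returns the norm and the dual norm defined by the body, a subgradient of each, and the Euclidean projection onto the body. At the origin it returns zeros. Such an oracle suffices for solving LAD with the body as a constraint or its norm as a penalty. It also supports projected gradient and conditional gradient methods, combined with any processing of the data. For a unit vector $\bv$ and parameters $H,k\ge1$, define
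\[
\cB_{\bv}=H\conv\bigl(\{\bv,-\bv\}\cup(k/\sqrt d)\mathbb B\bigr),\qquad\text{so that}\quad w(\cB_{\bv})\le H(k+1).
\]

\begin{theorem}\label{oracle}
Fix $q\in(0,1/2)$ and $H\ge1$. There are $c,C>0$, depending only on $q$ and $H$, such that the following holds whenever $C\le k\le\sqrt d/2$ and $C\le N\le cd$. Let $\bx\sim N(\bzero,\bI)$, $\xi\sim N(0,1)$, and $\bbeta^*=H\bv$. For every randomized algorithm that makes at most $e^{ck^2}$ calls to an oracle for $\cB_{\bv}$, there are a unit vector $\bv$ and an adversary for which
\[
\mathbb P\bigl(\|\hat\bbeta-\bbeta^*\|\ge H/2\bigr)\ge1/2.
\]
The running time of the algorithm is otherwise unrestricted.
\end{theorem}

Take $k=\log d$, a small constant $q$, and a large constant $H$. With clean data, LAD over $\cB_{\bv}$ has error below $H/2$ from $O(\log^2d)$ samples and polynomially many oracle calls. With outliers, every algorithm making polynomially many calls needs order $d$ samples, which is what ignoring the constraint would cost. Related oracle lower bounds for worst-case quadratic maximization are due to \citet{BLN21}. The additional difficulty here is that the samples carry information about $\bv$, which could guide the queries.

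\section{Conclusions}\label{s5}

We showed that a structured regression problem expressed by a linear program can be made resistant to outliers in both predictors and responses, in polynomial time, by at most squaring the sample size up to logarithms. The quadratic cost known for sparse regression is thus the worst that can occur for such models. The reason is geometric: a small lift forces a small dictionary, and the lifted relaxation uses that dictionary implicitly. With only oracle access, the benefit of structure can vanish altogether.

We have not optimized the tolerated fraction of outliers or the logarithmic factors. We do not know whether Theorem~\ref{main} extends to every set with a semidefinite description of polynomial size. The exact sample size needed by efficient algorithms for an individual polyhedron also remains open.

\appendix
\section{Omitted Definitions and Proofs}\label{app}

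We repeatedly use Talagrand's comparison inequality \citep[Section 8.6]{Ver18}. If $\bzero\in\cT\subset\rho\mathbb B$, $X_{\bzero}=0$, and $\|X_{\bu}-X_{\bv}\|_{\psi_2}\le a\|\bu-\bv\|$ on $\cT$, then for $t\ge0$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{tal}
\sup_{\bv\in\cT}|X_{\bv}|\le Ca\,(w(\cT)+\rho t).
\end{equation}

\subsection{Proof of Theorem \ref{dict}}

\begin{proof}
Put $\bv(\bz)=(\bbeta(\bz)-\bbeta^*)/\delta$ and $h(\bg)=\sup_{\bv\in\cK}\bg'\bv$. Call $\bz$ \emph{admissible} if $\bz\in\cP$ and $\|\bv(\bz)\|\le1$. Since $h$ is $1$-Lipschitz, $\E h^2\le w(\cK)^2+1\le\bar w^2$.

\emph{Step 1: dual certificates.} The set $\cK$ is the intersection of $\bv(\cP)$ with $\mathbb B$, and $\bv(\cP)$ contains the interior point $\bzero$ of $\mathbb B$. By convex duality, for each $\bg$ there is $\bu$ with
\[
h(\bg)=\|\bu\|+\eta,\qquad \eta=\max_{\bz\in\cP}(\bg-\bu)'\bv(\bz)\ge0.
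\]
Linear programming duality then gives $\lambda_1,\dots,\lambda_M\ge0$ such that
\begin{equation}\label{cert}
\bg'\bv(\bz)=\bu'\bv(\bz)+\eta-\sum_{j=1}^M\lambda_js_j(\bz)\qquad\text{for all }\bz\in\R^p.
\end{equation}
These conditions are semialgebraic, so $\bu,\eta,\lambda_j$ can be chosen as Borel functions of $\bg$. For admissible $\bz$,
\begin{equation}\label{slack}
0\le\sum_{j=1}^M\lambda_js_j(\bz)\le h(\bg)-\bg'\bv(\bz).
\end{equation}
Near a preimage of $\bbeta^*$ there is an admissible point at which all $s_j$ are positive. Hence (\ref{slack}) shows that each $\lambda_j$ is square integrable.

\emph{Step 2: the first Hermite component.} Multiply (\ref{cert}) by $\bg$ and take expectations. This gives the identity
\begin{equation}\label{rep}
\bv(\bz)=\bB\bv(\bz)+\sum_{j=0}^Ms_j(\bz)\ba_j,
\end{equation}
where $\bB=\E[\bg\bu']$, $\ba_0=\E[\eta\bg]$, and $\ba_j=-\E[\lambda_j\bg]$ for $j\ge1$. By Bessel's inequality, $\|\bB\|_F^2\le\E\|\bu\|^2\le\bar w^2$ and $\|\ba_0\|\le\bar w$. Write $\ba_j=\|\ba_j\|\be_j$ with unit vectors $\be_j$. For admissible $\bz$, (\ref{slack}) and the Cauchy--Schwarz inequality give
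\[
\sum_{j=1}^Ms_j(\bz)\|\ba_j\|=-\E\sum_{j=1}^M\lambda_js_j(\bz)\,\bg'\be_j
\le\E\Bigl[(h(\bg)-\bg'\bv(\bz))\max_j|\bg'\be_j|\Bigr]\le C\bar w\sqrt{\log M}.
\]
Adding the term $j=0$, we obtain
\begin{equation}\label{budget}
\sum_{j=0}^Ms_j(\bz)\|\ba_j\|\le A:=C\bar w\sqrt{\log M}\qquad\text{for all admissible }\bz.
\end{equation}

Let $\cD$ consist of $\be_0,\dots,\be_M$ and an orthonormal basis of left singular vectors of $\bB$. Let $|\cdot|_{\cD}$ be the norm with unit ball $\conv(\cD\cup-\cD)$. The singular value decomposition gives $|\bB\bv|_{\cD}\le\|\bB\|_F\|\bv\|\le\bar w\|\bv\|$ for all $\bv$. By (\ref{rep}) and (\ref{budget}), $|\bv|_{\cD}\le A+\bar w$ on $\cK$. This proves (i).

\emph{Step 3: the relaxation at $(\bbeta^*,\delta)$.} Put $m=\max_{\be,\bar\be\in\cD}|\be'\bW\bar\be|$, so that $|\bu'\bW\bv|\le m|\bu|_{\cD}|\bv|_{\cD}$ for all $\bu,\bv$. Let $\pE\in\cL(\bbeta^*,\delta)$.

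If $\pE[s_j]>0$, then $\ell\mapsto\pE[s_j\ell]/\pE[s_j]$ acts on affine functions as evaluation at some point $\bz_j$, which is admissible by (\ref{ls}). If $\pE[s_j]=0$, then (\ref{ls}) gives $\pE[s_j\bv]=\bzero$. In both cases $\pE[s_j\bv]=\pE[s_j]\bv_j$ for some $\bv_j\in\cK$. Moreover $\pE[s_j]=s_j(\bz_0)$, so $\sum_j\pE[s_j]\|\ba_j\|\le A$ by (\ref{budget}).

Since $\bW$ is symmetric, $\bv'\bW\bv=(\bB\bv)'\bW\bB\bv+(\bv-\bB\bv)'\bW(\bv+\bB\bv)$. Using (\ref{rep}),
\[
\pE[\bv'\bW\bv]=\pE[(\bB\bv)'\bW\bB\bv]+\sum_{j=0}^M\pE[s_j]\,\ba_j'\bW(\bv_j+\bB\bv_j).
\]
The matrix $\pE[\bv\bv']$ is positive semidefinite with trace at most one, so the first term is at most $m\bar w^2$ in absolute value. The sum is at most $mA(A+2\bar w)$ in absolute value. Thus
\begin{equation}\label{center}
|\pE[\bv'\bW\bv]|\le m(A+\bar w)^2.
\end{equation}

\emph{Step 4: other centers and radii.} Let $\bz_{\bb}\in\cP$ be a preimage of $\bb$, and let $t\in(0,1]$. The substitution $\bz\mapsto\bz_{\bb}+t(\bz-\bz_{\bb})$ turns $s_j$ into a nonnegative combination of $s_0$ and $s_j$, and turns $\bbeta-\bb$ into $t(\bbeta-\bb)$. It therefore maps $\cL(\bb,r)$ into $\cL(\bb,tr)$. Also, $\cL(\bb,r)\subset\cL(\bbeta^*,2r)$ when $\|\bb-\bbeta^*\|\le r$, by the triangle inequality.

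Put $Q(\bbeta)=(\bbeta-\bbeta^*)'\bW(\bbeta-\bbeta^*)$. Contracting toward $\bbeta^*$ with $t=\delta/(2r)$ and applying (\ref{center}), we get $|\pE[Q(\bbeta)]|\le4r^2m(A+\bar w)^2$ for every $\pE\in\cL(\bb,r)$. The same bound holds for $Q(\bb)$, by evaluation at $\bz_{\bb}$, and for $\pE[Q((\bbeta+\bb)/2)]$, by contraction toward $\bb$. Finally,
\[
(\bbeta-\bb)'\bW(\bbeta-\bb)=2Q(\bbeta)+2Q(\bb)-4Q\bigl((\bbeta+\bb)/2\bigr).
\]
Hence $|\langle\bW,\bLam\rangle|\le32m(A+\bar w)^2$ on $\cR(\bb,r)$, which is (ii).
\end{proof}

\subsection{Proof of Lemma \ref{round}}

\begin{proof}
Put $r_*=\max\{\delta,C_1\sigma\tau\}$, with $C_1$ chosen below. Define the clean excess loss
\[
F_N(\bbeta)=\frac1N\sum_{i=1}^N\bigl(|y_i-\bx_i'\bbeta|-|y_i-\bx_i'\bbeta^*|\bigr).
\]
We claim that with probability at least $1-\zeta/2$, for all $\bv\in\cK$,
\begin{gather}
\max_{|\cS|\le2qN}\frac1N\sum_{i\in\cS}(\bx_i'\bv)^2\le\Theta:=C\Bigl(q\log\frac eq+\frac{\bar w^2+L}{N}\Bigr),\label{e1}\\
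|F_N(\bbeta^*+r_*\bv)-\E F_N(\bbeta^*+r_*\bv)|\le Cr_*\tau.\label{e2}
\end{gather}
For (\ref{e1}), fix $\cS$ with $|\cS|=2qN$. The process $(\ba,\bv)\mapsto\sum_{i\in\cS}a_i\bx_i'\bv$ on $\mathbb B\times\cK$ has sub-Gaussian increments with constant $C\mu$, and its index set has width at most $\sqrt{2qN}+\bar w$. Apply (\ref{tal}) and take a union bound over the at most $(e/2q)^{2qN}$ sets $\cS$. For (\ref{e2}), the absolute value is $1$-Lipschitz, so the centered process has sub-Gaussian increments with constant $C\mu r_*/\sqrt N$, and (\ref{tal}) applies again. The rest of the proof is deterministic.

Put $\Delta=\nu+C_0\bar w^2\sqrt{L^3/N}$. By (b) and (c), $|\langle\hat\bSigma-\bI,\bLam\rangle|\le\Delta$ on $\cR$. Let $\cO$ be the set of replaced indices. The indicator of its complement is feasible in Step 1, and its value is at most $\Delta$ because each $\bLam$ is positive semidefinite. The chosen $\bom$ thus has value at most $\Delta+1/N$.

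Let $c_i=1-\omega_i\mathbf 1\{i\notin\cO\}$. Then $c_i\in[0,1]$ and $\sum_ic_i\le2qN$. For every function $\varphi$,
\begin{equation}\label{split}
\sum_i\omega_i\varphi(\tilde\bx_i,\tilde y_i)=\sum_i\varphi(\bx_i,y_i)-\sum_ic_i\varphi(\bx_i,y_i)+\sum_{i\in\cO}\omega_i\varphi(\tilde\bx_i,\tilde y_i).
\end{equation}
For $\bbeta\in\cC$, put $\bu=(\bbeta-\bb)/r$. By (a), $\bu\in2\cK-2\cK$, so (\ref{e1}) gives $\frac1N\sum_ic_i(\bx_i'\bu)^2\le16\Theta$. Since $\bu\bu'\in\cR$, (\ref{split}) with $\varphi=(\bx'\bu)^2$ gives
\[
\frac1N\sum_{i\in\cO}\omega_i(\tilde\bx_i'\bu)^2\le2\Delta+\frac1N+16\Theta.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1N\sum_ic_i|\bx_i'\bu|+\frac1N\sum_{i\in\cO}\omega_i|\tilde\bx_i'\bu|\le C\sqrt{q(\Delta+\Theta+1/N)}\le C\tau.
\]
Apply this to both $\bbeta^+$ and $\bbeta^*$. Then use (\ref{split}) with $\varphi=|y-\bx'\bbeta^+|-|y-\bx'\bbeta^*|$, for which $|\varphi|\le|\bx'(\bbeta^+-\bb)|+|\bx'(\bbeta^*-\bb)|$. Since $\bbeta^*$ is feasible in Step 2, we obtain
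\begin{equation}\label{upper}
F_N(\bbeta^+)\le C_2r\tau,
\end{equation}
where $C_2$ does not depend on $C_1$.

Suppose that $\bv=(\bbeta^+-\bbeta^*)/(2r)\in\cK$ has norm greater than $1/16$. The Paley--Zygmund inequality gives $\mathbb P(|\bx'\bv|\ge c)\ge c$ for a fresh $\bx$. By Assumption~\ref{noise}, the population excess loss at $\bbeta^*+r_*\bv$ is at least $cr_*\min\{r_*/\sigma,1\}$. The function $F_N$ is convex and vanishes at $\bbeta^*$, and $2r\ge r_*$. Hence (\ref{e2}) gives
\[
F_N(\bbeta^+)\ge\frac{2r}{r_*}F_N(\bbeta^*+r_*\bv)\ge2r\bigl(c\min\{C_1\tau,1\}-C\tau\bigr).
\]
For $C_1$ large and $\tau\le1/C_1$, this contradicts (\ref{upper}). Therefore $\|\bbeta^+-\bbeta^*\|\le r/8$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The dictionary $\cD$ does not depend on the data, and $\tau\le1$ implies $N\ge L$. Bernstein's inequality and a union bound give
\[
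\max_{\be,\bar\be\in\cD}|\be'(\hat\bSigma-\bSigma)\bar\be|\le C\sqrt{L/N}
\]
with probability at least $1-\zeta/2$. Work on this event and that of Lemma~\ref{round}, and put $r_*=\max\{\delta,C\sigma\tau\}$.

Consider a round with $r\ge r_*$ and $\|\bb-\bbeta^*\|\le r$. Condition (a) follows from the convexity of $\cB$, (b) holds by construction, and (c) follows from Theorem~\ref{dict}(ii). Lemma~\ref{round} shows that $\|\bb-\bbeta^*\|\le r$ still holds after Step 3.

If all $T$ rounds have $r\ge r_*$, the final error is at most $2^{-T}R$. Otherwise, consider the first round with $r<r_*$. Its center is within $r$ of $\bbeta^*$, and the center subsequently moves by at most $r+r/2+\dots\le2r$. The final error is then at most $3r_*$.
\end{proof}

\subsection{Proof of Corollary \ref{compile}}

\begin{proof}
Let $\cT$ be the cone of feasible directions at $\bbeta^*$. Its statistical dimension is $D=\E[(\sup_{\bv\in\cT\cap\mathbb B}\bg'\bv)^2]\le d$. The hypothesis says that the kernel of an $n\times d$ Gaussian matrix meets $\cT$ only at $\bzero$ with probability at least $1/2$. By \citet[Theorem 7.1]{ALMT14}, if $n\le D-t$ with $t\ge0$, this probability is at most $4\exp(-t^2/(8(D+t)))$. Taking $t=D/2$ shows that $D\le Cn$. Thus $\bar w^2\le Cn$ for every $\delta$. Apply Theorem~\ref{main} with $\sigma=\nu=0$ and $\delta$ sufficiently small.
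\end{proof}

\subsection{Proof of Corollary \ref{penalty}}

\begin{proof}
Put $\theta=k/\lambda$ and $\bar\cB=\{(\bbeta,t):f(\bbeta)\le\theta t\}$. For $\bbeta\in\R^d$, write $\bar\bbeta=(\bbeta,f(\bbeta)/\theta)$. Let $\bar\cK$ be the set (\ref{local}) for $\bar\cB$ at $\bar\bbeta^*$. If $(\bv,t)\in\bar\cK$ and $\bu\in\partial f(\bbeta^*)$, then $\bu'\bv\le\theta t\le\theta$. Hence $\bg'\bv\le\dist(\bg,\lambda\partial f(\bbeta^*))+k$, and $1+w(\bar\cK)\le2k+2\le4k$ for every $\delta$.

Jensen's inequality gives $\dist(\bzero,\lambda\partial f(\bbeta^*))\le k$, so $f(\bbeta)\ge f(\bbeta^*)-\theta\|\bbeta-\bbeta^*\|$ everywhere. Suppose $\bb$ minimizes $f$, to within $\theta\rho$, over a ball of radius $\rho$ that contains $\bbeta^*$. Then $\|\bb-\bbeta^*\|\le2\rho$ and $|f(\bb)-f(\bbeta^*)|\le2\theta\rho$, so
\begin{equation}\label{recenter}
\|\bar\bb-\bar\bbeta^*\|\le4\rho.
\end{equation}

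The variant starts from such a point $\bb$ for the ball $\bb_0+R\mathbb B$, with $r=4R$. In each round, form $\cC(\bar\bb,r)$ and $\cR(\bar\bb,r)$ for $\bar\cB$. Let $\cC$ be the projection of the former onto the first $d$ coordinates, and let $\cR$ consist of the leading $d\times d$ blocks of the latter. After Steps 1 and 2, take as the new $\bb$ such a minimizer for the ball $\bbeta^++(r/8)\mathbb B$, and halve $r$.

Lemma~\ref{round} applies with $\cK$ the projection of $\bar\cK$. Condition (c) follows from Theorem~\ref{dict} applied to $\hat\bSigma-\bSigma$ padded with zeros, together with Bernstein's inequality. By (\ref{recenter}), the bound $\|\bar\bb-\bar\bbeta^*\|\le r$ is preserved. Each round moves $\bb$ by at most $9r/8$. We conclude as in Theorem~\ref{main}, taking $\delta$ sufficiently small.
\end{proof}

\subsection{Proof of Theorem \ref{nuclear}}

\begin{proof}
For $\bZ\in\cE$, let $J_r(\bZ)$ be the block diagonal matrix whose blocks are $(r/2)\bZ$ and the column $\Phi(\bZ)$. Its nuclear norm is $(r/2)\|\bZ\|_{\nuc}+\|\Phi(\bZ)\|$. Define two linear maps on $\cE\otimes\cE$. The map $\Phi^{(2)}$ sends $\bZ_1\otimes\bZ_2$ to $\Phi(\bZ_1)\Phi(\bZ_2)'$, and $J_r^{(2)}$ sends it to the Kronecker product $J_r(\bZ_1)\otimes J_r(\bZ_2)$. The relaxation is
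\begin{equation}\label{nucrel}
\cR_r=\bigl\{\bLam=\Phi^{(2)}(\bT):\ \bT\in\cE\otimes\cE,\ \|J_r^{(2)}(\bT)\|_{\nuc}\le4,\ \bLam\succeq0,\ \operatorname{tr}\bLam\le1\bigr\}.
\end{equation}
It has a semidefinite description of polynomial size.

If $\bbeta\in\cC(\bb,r)$, then $(\bbeta-\bb)/r=\Phi(\bZ)$ for some $\bZ$ with $\|J_r(\bZ)\|_{\nuc}\le2$. Taking $\bT=\bZ\otimes\bZ$ verifies condition (b) of Lemma~\ref{round}. Condition (a) follows from $\cB-\cB=2\cB$. For $r\ge\delta$, the matrix $J_\delta(\bZ)$ is $J_r(\bZ)$ multiplied on the left by a fixed contraction, so $\cR_r\subset\cR_\delta$. It remains to verify (c) for $\cR_\delta$.

Let $h$ be the support function of $\cK$. If $\|J_\delta(\bZ)\|_{\nuc}\le1$, then $\Phi(\bZ)\in\cK$. By the Hahn--Banach theorem there is a matrix $\bY(\bg)$, which we choose semialgebraically, with
\[
\|\bY(\bg)\|\le h(\bg),\qquad \bg'\Phi(\bZ)=\langle\bY(\bg),J_\delta(\bZ)\rangle\quad\text{for all }\bZ\in\cE.
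\]
Put $\bA_j=\E[g_j\bY(\bg)]$ and $\bA(\bx)=\sum_jx_j\bA_j$. Then $\bx'\Phi(\bZ)=\langle\bA(\bx),J_\delta(\bZ)\rangle$ for all $\bx$. It follows that, for $\bLam\in\cR_\delta$,
\begin{equation}\label{kron}
|\langle\hat\bSigma-\bSigma,\bLam\rangle|\le4\,\Bigl\|\frac1N\sum_{i=1}^N\bA(\bx_i)\otimes\bA(\bx_i)-\E[\bA(\bx)\otimes\bA(\bx)]\Bigr\|.
\end{equation}

For a unit vector $\ba$, Bessel's inequality gives $\sum_j\|\bA_j\ba\|^2\le\E h^2\le\bar w^2$, and likewise for the transposes. The bound for matrix Gaussian series \citep[Theorem 1.5]{Tro12} yields $\E\|\bA(\bg)\|\le C\bar w\sqrt{\log M}$. Now $\|\bA(\cdot)\|$ is the support function of a set of radius at most $\bar w$. By (\ref{tal}), $\|\bA(\bx)\|$ has sub-Gaussian norm at most $C\bar w\sqrt{\log M}$.

The operator norm of each centered summand in (\ref{kron}) therefore has $j$-th moment at most $j!\,(C\bar w^2\log M)^j$ for all $j\ge2$. Apply the subexponential matrix Bernstein inequality \citep[Theorem 6.2]{Tro12} to the symmetric dilations. For $N\ge L$, it bounds (\ref{kron}) by $C\bar w^2\log M\sqrt{L/N}$ with probability at least $1-\zeta/2$. This is (c), and the proof ends as in Theorem~\ref{main}.
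\end{proof}

\subsection{Proof of Theorem \ref{oracle}}

We need a concentration property of weakly interacting measures. Its proof is the decomposition of \citet{BB19}.

\begin{lem}\label{gibbs}
Let $P$ be a product probability measure on $[-U,U]^N$, and let $\Pi(d\bu)\propto e^{\bu'\bJ\bu/2}P(d\bu)$, where $\bJ$ is symmetric and $\|\bJ\|\le1/(4U^2)$. Every convex $1$-Lipschitz function on the cube has variance at most $8U^2$ under $\Pi$. Moreover, $\bu-\E_\Pi\bu$ has $\psi_2$-norm at most $CU$.
\end{lem}

\begin{proof}
Absorbing a multiple of $\|\bu\|^2$ into $P$, assume $0\preceq\bJ\preceq\bI/(2U^2)$. Let $\bu\sim\Pi$ and $\bphi=\bJ^{1/2}\bu+\bg$, with $\bg$ independent of $\bu$. Given $\bphi$, the law of $\bu$ is a product measure. Thus $\Cov(\bu\mid\bphi)\preceq U^2\bI$, and the convex Poincar\'e inequality \citep[Theorem 3.17]{BLM13} gives $\Var(f\mid\bphi)\le4U^2$ for convex $1$-Lipschitz $f$.

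The negative log-density of $\bphi$ has Hessian $\bI-\bJ^{1/2}\Cov(\bu\mid\bphi)\bJ^{1/2}\succeq\bI/2$, so $\bphi$ has Poincar\'e constant at most $2$. Also,
\[
\|\nabla\E[f\mid\bphi]\|^2=\|\bJ^{1/2}\Cov(\bu,f\mid\bphi)\|^2\le\tfrac12\Var(f\mid\bphi).
\]
The law of total variance gives $\Var f\le8U^2$. This also holds after any linear exponential tilt of $\Pi$. Taking $f$ linear bounds the Hessian of the log-moment generating function of $\bu$ by $8U^2\bI$ everywhere, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Constants in this proof depend on $q$ and $H$. Draw $\bv$ uniformly from the unit sphere.

\emph{Step 1: the adversary.} We use a hidden-direction construction, conditionally on the response, as in \citet{DKS19}. For a clean sample, put $u=\bv'\bx$, so that $y=Hu+\xi$. Choose $a$ so that the box $\{|u|\le a,\ |y|\le a\}$ has probability $1-q/2$. Let $f(u,y)$ be the clean density restricted to this box, and put
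\[
m(y)=\int uf(u,y)\,du,\qquad Z=\int|m(y)|\,dy\in(0,1].
\]
The adversary replaces each sample outside the box as follows. It draws $y$ with density $|m(y)|/Z$. It draws $u$ uniformly from the interval of length two centered at $-(2Z/q)\operatorname{sign}m(y)$. It lets $\bx$ be $u\bv$ plus a standard Gaussian vector orthogonal to $\bv$.

More than $qN$ replacements are called for with probability at most $e^{-qN/6}\le0.01$. In that case the adversary does nothing. At a cost of $0.01$ in probability, we may analyze the unrestricted process, whose samples are independent. We drop the tildes.

Let $\pi$ be the law of $y$ in this process, and let $P_y$ be the conditional law of $u$. By construction, $P_y$ has mean zero and is supported in $[-U,U]$, where $U=\max\{a,\,2/q+1\}$. Its density $F(u,y)$ with respect to $N(0,1)$ is bounded uniformly in $y$. One sample has density $F(\bv'\bx,y)$ with respect to $\mathbb Q=N(\bzero,\bI)\otimes\pi$.

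\emph{Step 2: the posterior mean is small.} Let $\bv_1,\bv_2$ be unit vectors and $\rho=\bv_1'\bv_2$. Expanding $F(\cdot,y)$ in Hermite polynomials gives
\[
\E_{\mathbb Q}[F(\bv_1'\bx,y)F(\bv_2'\bx,y)]=1+\chi(\rho),\qquad \chi(\rho)=\sum_{j\ge2}b_j\rho^j,
\]
with $b_j\ge0$ and $\sum_jb_j\le C$. There is no linear term because $P_y$ has mean zero.

Let $\bar\bv$ be the posterior mean of $\bv$ given the data, and let $\bv_1,\bv_2$ be independent and uniform. Then $\rho$ is symmetric and $\sqrt d\,\rho$ is sub-Gaussian. Also, $|\chi(\rho)|\le C\rho^2$ and $|\chi(\rho)-\chi(-\rho)|\le C|\rho|^3$. For $N\le cd$,
\begin{align*}
(\E\|\bar\bv\|)^2&=\Bigl(\E_{\mathbb Q^N}\Bigl\|\E_{\bv}\Bigl[\bv\prod_iF(\bv'\bx_i,y_i)\Bigr]\Bigr\|\Bigr)^2\\
&\le\E\bigl[\rho(1+\chi(\rho))^N\bigr]\le CN\,\E\bigl[\rho^4e^{CN\rho^2}\bigr]\le C/d.
\end{align*}
Hence $\|\bar\bv\|\le C/\sqrt d$ with probability at least $0.99$.

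\emph{Step 3: the posterior is sub-Gaussian.} Let $\bX$ have rows $\bx_i'$, and put $\bu=\bX\bv$. Then $\bX\bX'$ is $\bu\bu'$ plus a Wishart matrix with $d-1$ degrees of freedom, and $\|\bu\|^2\le U^2N$. Fix a small $\varepsilon>0$. If $c$ is small, then $\|\bX\bX'/d-\bI\|\le\varepsilon$ with probability at least $0.99$. Fix such data, and put
\[
\bG=(\bX\bX')^{-1},\qquad Q(\bu)=\bu'\bG\bu,\qquad n=(d-N-2)/2.
\]
The image of the uniform measure on the sphere under $\bX$ has density proportional to $(1-Q)_+^n$. On $[-U,U]^N$ we have $Q\le\varepsilon$ for small $c$. The posterior law of $\bu$ is therefore
\[
\Pi(d\bu)\propto(1-Q(\bu))^n\,e^{\|\bu\|^2/2}\prod_iP_{y_i}(du_i).
\]

For $t\in[n,\,n/(1-\varepsilon)]$, let $\Pi_t$ be obtained by replacing $(1-Q)^n$ with $e^{-tQ}$. If $\varepsilon$ and $c$ are small, then $\|\bI-2t\bG\|\le1/(4U^2)$, so Lemma~\ref{gibbs} applies to $\Pi_t$. The function $Q$ is convex and $(4U\sqrt N/d)$-Lipschitz on the cube. Hence $\Var_{\Pi_t}Q\le128U^4N/d^2\le1/d$.

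By continuity we can choose $t$ so that $\bar Q=\E_{\Pi_t}Q$ satisfies $t(1-\bar Q)=n$. Then $d\Pi/d\Pi_t\propto e^{-\psi(Q)}$, where
\[
\psi(Q)=-n\log\frac{1-Q}{1-\bar Q}-t(Q-\bar Q),\qquad 0\le\psi(Q)\le d(Q-\bar Q)^2.
\]
Jensen's inequality gives $\E_{\Pi_t}e^{-\psi}\ge e^{-1}$, so $\Pi\le e\,\Pi_t$. Consequently $\bu-\E_{\Pi_t}\bu$ has $\psi_2$-norm at most $C$ under $\Pi$, and after centering so does $\bu-\E_\Pi\bu$.

Now $\bv=\bX'\bG\bu+\bv^\perp$, with $\|\bX'\bG\|\le2/\sqrt d$. Given $\bu$ and the data, $\bv^\perp$ is uniform on a centered sphere of radius at most one in $\ker\bX$, a space of dimension at least $d/2$. Thus $\bv-\bar\bv$ has posterior $\psi_2$-norm at most $C/\sqrt d$. Together with Step 2, this shows that with probability at least $0.98$ over the data,
\begin{equation}\label{cap}
\mathbb P\bigl(|\bv'\bz|\ge(k/\sqrt d)\|\bz\|\ \big|\ \text{data}\bigr)\le2e^{-c_1k^2}\qquad\text{for every }\bz\ne\bzero.
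\end{equation}

\emph{Step 4: the queries reveal nothing.} On the open cone $\{\bz:|\bv'\bz|<(k/\sqrt d)\|\bz\|\}$, the support function of $\cB_{\bv}$ equals that of the ball $(Hk/\sqrt d)\mathbb B$. For such $\bz$, the point $(Hk/\sqrt d)\bz/\|\bz\|$ lies on the boundary of both bodies, with outer normal $\bz$. The two oracles therefore agree on this cone.

Run the algorithm with the oracle for the ball, allowing it at most $e^{ck^2}$ calls. Its queries and its output then depend only on the data and its own randomness. Take $c\le c_1/2$ and $k$ large. By (\ref{cap}) and a union bound, with probability at least $0.9$, every query and the output either vanish or lie in the cone. On this event the run with the true oracle is identical, and
\[
\|\hat\bbeta-H\bv\|\ge H\sqrt{1-k^2/d}\ge H/2.
\]
Subtracting the probability $0.01$ from Step 1 and averaging over $\bv$ completes the proof.
\end{proof}

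\end{document}
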